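# A short proof of the s-step vector theorem for Lemke's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler, Cottle, and Pang proved that Lemke's Algorithm (Scheme 1) solves the Linear Complementarity Problem $(q,M)$ in at most $s+1$ pivots, for every $q$, when its covering vector is an extended $s$-step vector for $M$. We prove this theorem, likewise without nondegeneracy assumptions, by one substitution in the current system of equations. The proof uses no matrix inverse and no linear independence argument, and the last pivot needs no calculation of its own. In the final section, the same argument characterizes the matrices and positive covering vectors for which the algorithm solves every such problem within $s+1$ pivots, however ties are broken, without any of $z_1,\dots,z_n$ leaving the basis.

**Mathematics Subject Classification** 90C33

## 1 Introduction

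Given $q\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$, the Linear Complementarity Problem (LCP) $(q,M)$ asks for a vector $z$ such that

$$0\le z\perp q+Mz\ge 0. \tag{1}$$

Deciding whether one exists is NP-complete [3], and Lemke's Scheme 1 (LS1) [7] can take exponentially many pivots [8]. For some matrices, a suitable covering vector makes the number of pivots linear. Pang and Chandrasekaran [9] obtained the bound $n+1$ for nondegenerate matrices with an $n$-step vector, and Chu [2] removed the nondegeneracy condition. Adler, Cottle, and Pang [1], whose account of these results we follow, introduced extended $s$-step vectors and proved the bound $s+1$. The monograph [5] supplies general background.

The only proof for general $s$ known to us is the one in [1]. It expresses the pivot column through the inverse of a bordered principal submatrix of $M$ and evaluates that expression twice, once for the $z$-rows and once, at the last pivot, for the $w$-rows. We avoid these calculations by reading the signs of the whole column from a vector that the hypothesis already provides.

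The plan of showing that basic $z$-variables stay basic, and the vector used for this purpose, come from [1] and its predecessors [2,9]. Substituting a known solution into a dictionary is a standard device of linear programming; see [4, Chapter 3]. Sign arguments in a similar spirit bound the number of principal pivots for K-matrices in [6]. Our contribution is the shorter argument in Sect. 2 and the converse it leads to in Sect. 4. No result from these works is assumed beyond the definition of the algorithm.

### Terminology and notation

Let $\mathbf N=\{1,\dots,n\}$, and write $\bar\alpha=\mathbf N\setminus\alpha$. As in [1], $\mathcal N_{\le s}$ and $\mathcal N_{=s}$ are the families of nonempty subsets of $\mathbf N$ with at most $s$ and exactly $s$ elements. The *complementary cone* $\operatorname{pos}(C_M(\alpha))$ consists of the vectors $v-My$ with $v,y\ge0$, $v_\alpha=0$, and $y_{\bar\alpha}=0$.

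With a *covering vector* $d>0$, LS1 operates on the system

$$w=q+dz_0+Mz. \tag{2}$$

The *$z$-variables* are $z_1,\dots,z_n$, and $w_j$ and $z_j$ are *complements*. A *dictionary* is a system equivalent to (2) that expresses $n$ *basic* variables as affine functions of the other $n+1$ *nonbasic* ones. Setting the nonbasic variables to zero gives its *basic solution*.

If $q\ge0$, then $z=0$ solves (1) and LS1 makes no pivot. Otherwise, the first pivot brings $z_0$ into the basis in place of a variable $w_r$ for which $q_r/d_r$ is least. From then on, the *driving variable* is the complement of the variable that has just left. We call its coefficient in the equation of a basic variable the *rate* of that variable, and we call a basic variable with negative rate a *candidate*.

If there is no candidate, LS1 stops on a ray. Otherwise, the driving variable enters the basis in place of a candidate that reaches zero first as the driving variable increases. Ties may be broken arbitrarily. These rules keep the basic solution nonnegative and complementary, so when $z_0$ leaves the basis, LS1 stops with a solution of (1).

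## 2 The s-step theorem

Fix $s\in\mathbf N$. A vector $d>0$ is an *extended $s$-step vector* for $M$ [1] if

(b1) the system $M_{\alpha\alpha}y_\alpha=d_\alpha$ has a nonnegative solution for each $\alpha\in\mathcal N_{\le s}$, and

(b2) $-d\in\operatorname{pos}(C_M(\alpha))$ for each $\alpha\in\mathcal N_{=s}$.

Written out, the two conditions say that for each $\alpha\in\mathcal N_{\le s}$ there are $y,v\in\mathbb R^n$ with

$$v=My-d,\qquad y\ge0,\qquad y_{\bar\alpha}=0,\qquad v_\alpha=0,\qquad\text{and}\quad v\ge0\ \text{ if }|\alpha|=s. \tag{3}$$

For $|\alpha|<s$, this is (b1) with $y_\alpha$ padded by zeros. For $|\alpha|=s$, it is (b2).

**Theorem 1** (Adler, Cottle, and Pang [1, Theorem 1]) *Suppose $d$ is an extended $s$-step vector for $M\in\mathbb R^{n\times n}$, where $s\in\mathbf N$. For every $q\in\mathbb R^n$, and however ties are broken, LS1 with covering vector $d$ finds a solution of the LCP $(q,M)$ in at most $s+1$ pivots.*

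*Proof* We may assume $q\not\ge0$, so the first pivot removes a $w$-variable from the basis. Suppose that the first $k$ pivots, where $1\le k\le s$, have all removed $w$-variables. Let $\alpha$ be the set of their indices and $t$ the last of these. No $w$-variable has entered, so $|\alpha|=k$. The nonbasic variables are $w_\alpha$, $z_{\bar\alpha}$, and the driving variable $z_t$.

Take $y$ and $v$ as in (3). Adding $(v,y,-1)$ to a solution $(w,z,z_0)$ of (2) gives another solution, and it changes no nonbasic variable other than $z_t$. Hence it changes each basic variable by $y_t$ times its rate. Since $z_0$ does change, $y_t\ne0$, so $y_t>0$. The rates therefore have the signs of the corresponding components of $(v,y,-1)$. That is, $z_0$ is a candidate, no $z$-variable is, and if $k=s$, no $w$-variable is.

Thus pivot $k+1$ takes place, and it removes either $z_0$ or, only if $k<s$, another $w$-variable. By induction, $z_0$ leaves by pivot $s+1$ at the latest. □

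*Remark 2* The proof uses the signs of the rates and never the values of the basic variables, which is why degenerate pivots need no attention. It also gives the sparsity noted in [1]: the solution found has its support in the last set $\alpha$, so it has at most $s$ positive components.

## 3 Discussion with an example

The proof in [1] has four computational steps:

1. It expresses the rates through the inverse of a bordered matrix.
2. It derives $y_t\ne0$ from the linear independence of the columns of that matrix.
3. It establishes an identity for that inverse, which gives the rates of $z_0$ and the basic $z$-variables.
4. At the last pivot, it repeats the argument with a vector from (b2) and establishes a second identity for the rates of the $w$-variables.

In the proof above, the substitution replaces steps 1, 3, and 4. Step 2 becomes the observation that a basic variable cannot change while all nonbasic variables stay fixed.

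To see the argument at work, take the example with $s=2$ from [1, Sect. 3]:

$$M=\begin{bmatrix}4&115&40&90\\40&25&60&70\\25&80&1&80\\-10&45&40&5\end{bmatrix},\qquad d=\begin{pmatrix}90\\70\\80\\5\end{pmatrix}.$$

If the first pivot removes $w_1$, then (3) holds for $\alpha=\{1\}$ with

$$y=(45/2,\,0,\,0,\,0),\qquad v=(0,\,830,\,965/2,\,-230).$$

The candidates are therefore $z_0$ and $w_4$. If $w_4$ leaves, then $\alpha=\{1,4\}$, $y=(0,0,0,1)$, and $v=0$, so the third pivot removes $z_0$.

For $\alpha=\{2\}$, $\{3\}$, and $\{4\}$, one finds $v\ge0$, so the second pivot removes $z_0$. Whatever $q$ may be, $\{1,4\}$ is the only one of the six pairs at which (b2) is used. This suggests imposing conditions only on the index sets that the algorithm can reach.

## 4 Relaxing conditions (b1) and (b2)

We now restrict (3) to a subfamily of $\mathcal N_{\le s}$ and allow an arbitrary coefficient of $d$. The resulting condition is necessary as well as sufficient for the behavior found in Sect. 2.

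**Theorem 3** *For $M\in\mathbb R^{n\times n}$, a covering vector $d>0$, and $s\in\mathbf N$, the following statements are equivalent:*

*(i) for every $q$, and however ties are broken, LS1 solves the LCP $(q,M)$ in at most $s+1$ pivots without any $z$-variable leaving the basis;*

*(ii) the assertion in (i) holds for $q=-d$;*

*(iii) there is a family $\mathcal F\subseteq\mathcal N_{\le s}$, containing all singletons, such that for each $\alpha\in\mathcal F$ some $y,v\in\mathbb R^n$ and $\theta\in\mathbb R$ satisfy*

$$v=My+\theta d,\qquad y\ge0,\qquad y_{\bar\alpha}=0,\qquad v_\alpha=0,\qquad (v,\theta)\not\ge0, \tag{4}$$

*and $\alpha\cup\{j\}\in\mathcal F$ whenever $v_j<0$.*

*Proof* (iii) ⇒ (i). Follow the proof of Theorem 1 with $(v,y,\theta)$ in place of $(v,y,-1)$, adding $\alpha\in\mathcal F$ to the induction hypothesis. This holds for $k=1$. Because $v_\alpha=0$, a negative component of $(v,\theta)$ belongs to a basic variable. So some basic variable changes, and again $y_t>0$.

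The candidates are then exactly the variables at which $(v,\theta)$ is negative, and there is at least one. Hence the next pivot removes either $z_0$ or a variable $w_j$ with $\alpha\cup\{j\}\in\mathcal F$. No member of $\mathcal F$ has $s+1$ elements, so $z_0$ leaves by pivot $s+1$.

(i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). For $q=-d$, any $w$-variable may leave at the first pivot. Moreover, $(w,z,z_0)=(0,0,1)$ solves (2), so it is the basic solution of every dictionary in which $z_0$ is basic. Every candidate other than $z_0$ thus has value zero and may be chosen to leave.

Consider all dictionaries with $z_0$ basic that occur in some run of LS1, and let $\mathcal F$ consist of the index sets $\alpha$ of their nonbasic $w$-variables. This family contains all singletons. By (ii), such a dictionary is reached by removing only $w$-variables, so it has the form described in the proof of Theorem 1, with $k=|\alpha|$. One more pivot is still needed, so $|\alpha|\le s$.

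For $\alpha\in\mathcal F$, choose one such dictionary. Let $(v,y,\theta)$ be the change in $(w,z,z_0)$ when the driving variable increases by one and the other nonbasic variables stay fixed. The three equations in (4) follow. We have $y\ge0$, since otherwise a $z$-variable could leave. We have $(v,\theta)\not\ge0$, since otherwise LS1 would stop on a ray. Finally, if $v_j<0$, then $w_j$ may leave, so $\alpha\cup\{j\}\in\mathcal F$. □

*Remark 4* An extended $s$-step vector satisfies (iii) with $\mathcal F=\mathcal N_{\le s}$ and $\theta=-1$, but a smaller family can give a much better bound. Let $M$ be block diagonal with $p$ blocks of order $b$, each having unit diagonal and all other entries at least 1. Let $d$ be the vector of ones.

Take for $\mathcal F$ the nonempty sets that meet each block at most once, with $y$ the indicator vector of $\alpha$ and $\theta=-1$. Then $v_\alpha=0$, and $v_j<0$ exactly when $\alpha$ misses the block of $j$. So (iii) holds with $s=p$, and LS1 needs at most $p+1$ pivots. By contrast, (b2) fails for every positive vector when $s\le(p-1)b$, because some set of size $s$ then misses a block.

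## References

1. Adler, I., Cottle, R.W., Pang, J.-S.: Some LCPs solvable in strongly polynomial time with Lemke's algorithm. Math. Program., Ser. A **160**, 477–493 (2016)
2. Chu, T.H.: A class of polynomially solvable linear complementarity problems. Math. Program. **107**, 461–470 (2006)
3. Chung, S.J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. **60**, 393–399 (1989)
4. Chvátal, V.: Linear Programming. Freeman, New York (1983)
5. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
6. Foniok, J., Fukuda, K., Klaus, L.: Combinatorial characterizations of K-matrices. arXiv:0911.2171 (2009)
7. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manag. Sci. **11**, 681–689 (1965)
8. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
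9. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
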